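\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\ck}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}[1]{\langle\mu,#1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Deviations of the kernel estimator for BMCs]{Moderate and large deviations of the kernel density estimator for bifurcating Markov chains at every ergodic rate}
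\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bitseki Penda (2021) proved a moderate deviation principle for the kernel estimator of the invariant density of a bifurcating Markov chain, provided the ergodic rate $\alpha$ and the bandwidth $h_n$ satisfy $(2\alpha)^nh_n^d\to0$. We remove this restriction. For all $\alpha<1$ and all bandwidths, deviations of size $\delta_n\to0$ have the Gaussian rate function at every moderate scale if $2\alpha^2<1$, and as soon as $h_n^d=o(\delta_n^{\kappa-2})$ if $2\alpha^2>1$, where $\kappa=\log2/\log(1/\alpha)$. The last condition is a \emph{lower} bound on the deviation, so the Gaussian principle holds at large speeds even when the central limit theorem is false. Under a Harnack-type condition and a non-degeneracy condition, we show that it is also necessary, and we find the exact logarithmic asymptotics, no longer Gaussian, at and below the threshold. We also prove that the large deviation principle of the i.i.d.\ case holds for all $\alpha<1$ and all bandwidths.
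\end{abstract}

\maketitle

\section{Introduction}

A bifurcating Markov chain (BMC) describes a trait transmitted in a population where each individual has two children. The first example was the bifurcating autoregressive process of Cowan and Staudte \cite{CS}, designed for cell lineage data, and the general theory is due to Guyon \cite{Guyon}. The trait in a late generation is distributed according to the invariant law $\mu$ of the chain read along a random lineage, and several works deal with the estimation of the density of $\mu$. Their results depend on the geometric rate $\alpha$ at which that chain converges. Adaptive estimators are built in \cite{BHO,BR} for small $\alpha$. For the kernel estimator in dimension $d$ with bandwidth $h_n=2^{-\gamma n}$, Bitseki Penda and Delmas \cite{BD} obtain a central limit theorem when $2^{1-d\gamma}\alpha^2<1$. Bitseki Penda \cite{B} obtains a moderate deviation principle under the stronger condition $2^{1-d\gamma}\alpha<1$, in a range of speeds which misses that of the i.i.d.\ case by a power of $n$. To our knowledge this is the best result available for this estimator; for a fixed test function, see \cite{BDG,BG}.

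The aim of this paper is to describe the deviations of the kernel estimator with no relation between $\alpha$ and $h_n$. Two mechanisms can produce an error of size $\delta$. The first is the sampling noise in a window of volume $h_n^d$, whose cost is of order $2^nh_n^d\delta^2$. The second is an atypical configuration of the generation $n-j$, where $\alpha^j\approx\delta$, whose cost is of order $2^{n-j}\approx2^n\delta^\kappa$. Our results say that the cheaper mechanism prevails, and they give the exact rate when the two costs are comparable. We first fix the setting.

\section{The model and the estimators}\label{sec:model}

\subsection{The binary tree}
Let $\G_0=\{\emptyset\}$, $\G_n=\{0,1\}^n$, $\T_n=\bigcup_{j\le n}\G_j$ and $\T=\bigcup_j\G_j$. Thus $|\G_n|=2^n$ and $|\T_n|=2^{n+1}-1$. For $i\in\T$, the set $i\G_j$ consists of the descendants of $i$ born $j$ generations later. Throughout, $(\A_n)$ is one of the two sequences $(\G_n)$ and $(\T_n)$. To handle both at once we put
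\[
\chi_\ell=\mathbf 1_{\{\ell=0\}}\ \text{ if }\A_n=\G_n,\qquad \chi_\ell=1\ \text{ if }\A_n=\T_n,\qquad \chi=\sum_{\ell\ge0}2^{-\ell}\chi_\ell .
\]
Then $|\A_n|=\sum_{\ell\le n}2^{n-\ell}\chi_\ell\sim\chi2^n$.

\subsection{The transition kernels}
Let $S=\R^d$. All functions are Borel, $\|f\|$ is the supremum norm and $\osc f=\sup f-\inf f$. We write $f\otimes g(y,z)=f(y)g(z)$ and $f\oplus g(y,z)=f(y)+g(z)$. Let $\cp$ be a probability kernel from $S$ to $S^2$, and define the kernel $\cq$ on $S$ by $2\cq f=\cp(f\oplus f)$.

\begin{defi}[see \cite{Guyon}]
A process $X=(X_i,i\in\T)$ is a BMC with kernel $\cp$ and initial law $\nu$ if $X_\emptyset$ has law $\nu$ and if, for each $n$ and given $(X_i,i\in\T_n)$, the pairs $(X_{i0},X_{i1})$, $i\in\G_n$, are independent with laws $\cp(X_i,\cdot)$.
\end{defi}

The law $\nu$ is arbitrary in all our results. We write $\E_y$ when $X_\emptyset=y$, and $M_\A(f)=\sum_{i\in\A}f(X_i)$ for finite $\A\subset\T$. Our ergodicity assumption is that of \cite{B}.

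\begin{hyp}\label{h:erg}
The kernel $\cq$ has an invariant probability $\mu$, and there are $M<\infty$ and $\alpha\in(0,1)$ such that $\|\cq^nf-\mm f\|\le M\alpha^n\|f\|$ for all $n\ge0$ and all bounded $f$.
\end{hyp}

We set $\tilde f=f-\mm f$.

\begin{hyp}\label{h:den}
The kernels $\cp$ and $\cq$ have bounded Lebesgue densities $\cp(y,z_0,z_1)$ and $\cq(y,z)$.
\end{hyp}

Then $\mu$ has the bounded density $\mu(z)=\mm{\cq(\cdot,z)}$. Boundedness is not listed in the main theorem of \cite{B}, but its proof uses bounds of this kind; see Remark \ref{r:compare}.

\subsection{The kernel estimator}
\begin{hyp}\label{h:K}
The function $K:S\to\R$ is bounded and integrable, with $\int K=1$. The bandwidths $h_n\in(0,1]$ satisfy $h_n\to0$ and $2^nh_n^d\to\infty$.
\end{hyp}

The estimator of $\mu(x)$, its stationary mean and its stochastic error are
\begin{gather*}
\widehat\mu_{\A_n}(x)=\frac1{|\A_n|h_n^d}\sum_{i\in\A_n}K\Big(\frac{x-X_i}{h_n}\Big),\qquad
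\mu_n(x)=\int K(z)\mu(x-h_nz)\,dz,\\
V_n(x)=\widehat\mu_{\A_n}(x)-\mu_n(x).
\end{gather*}
We put $\sigma_x^2=\|K\|_2^2\,\mu(x)$ and $\eps_n=h_n^d$.

\subsection{Moderate deviations and the range of speeds}
\begin{defi}
Real random variables $Z_n$ satisfy a large deviation principle (LDP) with speed $s_n\to\infty$ and rate function $I$ if, for every Borel set $A$,
\[
-\inf_{\mathring A}I\le\liminf_n s_n^{-1}\log\PP(Z_n\in A)\le\limsup_n s_n^{-1}\log\PP(Z_n\in A)\le-\inf_{\bar A}I .
\]
\end{defi}

We measure deviations by a positive sequence $(\delta_n)$, which we call \emph{moderate} if
\begin{equation}\label{e:mod}
\delta_n\to0\qquad\text{and}\qquad b_n:=\delta_n\sqrt{|\A_n|h_n^d}\to\infty .
\end{equation}
An LDP with speed $b_n^2$ for $V_n(x)/\delta_n=b_n^{-1}\sqrt{|\A_n|h_n^d}\,V_n(x)$ is called a moderate deviation principle (MDP). For i.i.d.\ data it holds for all moderate sequences. See Gao \cite{Gao} and Mokkadem, Pelletier and Worms \cite{MPW} for this, Louani \cite{Louani} for deviations of constant size, and \cite{MP} for confidence bands.

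When $2\alpha^2>1$ we use the conjugate exponents
\[
\beta=\frac{\log2}{\log(2\alpha)}\in(1,2),\qquad \kappa=\frac{\log2}{\log(1/\alpha)}\in(2,\infty).
\]
The only condition we impose on a moderate sequence is the following.

\begin{hyp}\label{h:speed}
If $2\alpha^2>1$, then $h_n^d\,\delta_n^{2-\kappa}\to0$. If $2\alpha^2=1$, then $h_n^d\log(1/\delta_n)\to0$. Nothing is required if $2\alpha^2<1$.
\end{hyp}

For $0<\tau\le1/2$, let $\omega(\tau)$ be $\tau^2$, $\tau^2\log(1/\tau)$ or $\tau^\beta$ according as $2\alpha^2<1$, $2\alpha^2=1$ or $2\alpha^2>1$. In the last case
\begin{equation}\label{e:ratio}
\frac{(\eps_n\delta_n)^\beta}{\eps_n\delta_n^2}=\big(\eps_n\delta_n^{2-\kappa}\big)^{\beta-1}.
\end{equation}
Hence, in the three cases, Assumption \ref{h:speed} means that $\omega(\eps_n\delta_n)=o(\eps_n\delta_n^2)$.

The next assumption is used only to describe what happens when Assumption \ref{h:speed} fails.

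\begin{hyp}\label{h:sharp}
We have $2\alpha^2>1$ and $\mu(x)>0$, and with $q=\cq(\cdot,x)$:
\begin{itemize}
\item[(i)] there are $c_0>0$ and $r\ge1$ such that $\cp(y',A)\ge c_0\,\cp(y,A)^r$ for all $y,y'\in S$ and all Borel sets $A\subset S^2$;
\item[(ii)] $\|\cq(\cdot,z)-q\|\to0$ as $z\to x$;
\item[(iii)] $\alpha^{-j}\|\cq^j\tilde q\|$ does not tend to $0$ as $j\to\infty$.
\end{itemize}
\end{hyp}

\begin{rem}\label{r:example}
Condition (i) is a Harnack inequality with a power, in the spirit of Wang \cite{Wang}. By the Cauchy--Schwarz inequality, it holds with $r=2$ for nonlinear bifurcating autoregressive processes with bounded autoregression functions and non-degenerate Gaussian noise. Condition (ii) makes $\mu$ continuous at $x$. Condition (iii) says that $\alpha$ is the true rate at the point $x$, and not just an upper bound.

Here is an example for each $\alpha\in(2^{-1/2},1)$. Let $\mu$ be the standard Gaussian density, let $\phi(y)=1$ if $y_1\ge0$ and $\phi(y)=-1$ otherwise, and put
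\[
\cq(y,z)=\mu(z)\big(1+\alpha\phi(y)\phi(z)\big),\qquad \cp(y,z_0,z_1)=\cq(y,z_0)\cq(y,z_1).
\]
Then $\cq^jf=\mm f+\alpha^j\mm{\phi f}\phi$ for $j\ge1$, and $\tilde q=\alpha\mu(x)\phi(x)\phi$. So Assumptions \ref{h:erg}, \ref{h:den} and \ref{h:sharp} hold whenever $x_1\ne0$.
\end{rem}

Section \ref{sec:main} states the results, first for the estimator and then for general additive functionals. Section \ref{sec:p1} derives the Gaussian MDP and the LDP from the general results, which are proved in Section \ref{sec:p2}. Section \ref{sec:p3} treats the non-Gaussian regime. Two classical tools are recalled in Section \ref{sec:app}.

\section{Main results}\label{sec:main}

\subsection{Moderate and large deviations for $\widehat\mu_{\A_n}$}
In this subsection Assumptions \ref{h:erg}, \ref{h:den} and \ref{h:K} are in force, and $x$ is a continuity point of $\mu$ with $\mu(x)>0$.

\begin{thm}\label{t:mdp}
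Let $(\delta_n)$ be moderate and satisfy Assumption \ref{h:speed}. Then $b_n^{-1}\sqrt{|\A_n|h_n^d}\,V_n(x)$ satisfies an MDP with speed $b_n^2$ and rate function $z\mapsto z^2/(2\sigma_x^2)$. If $\mu_n(x)-\mu(x)=o(\delta_n)$, the same is true with $\widehat\mu_{\A_n}(x)-\mu(x)$ in place of $V_n(x)$.
\end{thm}

\begin{rem}
Take $h_n=2^{-\gamma n}$ with $0<\gamma<1/d$. Theorem 3.2 of \cite{B} requires $2^{1-d\gamma}\alpha<1$, $n^{3/2}\delta_n\to0$ and $h_n^s=o(\delta_n)$, where $h_n^s$ is the order of the bias. Theorem \ref{t:mdp} covers \emph{every} moderate sequence if $2^{1-d\gamma}\alpha^2\le1$, equality included. If $2^{1-d\gamma}\alpha^2>1$, it covers the range
\[
\big(2^{1-d\gamma}\alpha^2\big)^{\frac{n\kappa}{2\kappa-4}}\ll b_n\ll2^{n(1-d\gamma)/2},
\qquad\text{that is,}\qquad 2^{-\frac{nd\gamma}{\kappa-2}}\ll\delta_n\ll1 .
\]
This range is never empty.
\end{rem}

For deviations of constant size no condition is left, and the rate function is that of the i.i.d.\ case. It is not quadratic, so the requirement $\delta_n\to0$ in Theorem \ref{t:mdp} cannot be dropped.

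\begin{thm}\label{t:ldp}
For every $\alpha\in(0,1)$, the sequence $\widehat\mu_{\A_n}(x)$ satisfies an LDP with speed $|\A_n|h_n^d$ and good rate function
\[
\Gamma_x(z)=\sup_{\lambda\in\R}\Big\{\lambda z-\mu(x)\int_S\big(e^{\lambda K(y)}-1\big)\,dy\Big\}.
\]
\end{thm}

The following consequences give confidence intervals and bands. Part (a) extends \cite[Theorem 3.3]{B}.

\begin{cor}\label{c:stat}
Let $(\delta_n)$ be as in Theorem \ref{t:mdp}.
\begin{itemize}
\item[(a)] Let $(\A_n^*)$ be $(\G_n)$ or $(\T_n)$, let $0<\varpi_n\to0$, and put $\widehat\sigma_n=\|K\|_2(\widehat\mu_{\A_n^*}(x)\vee\varpi_n)^{1/2}$. Then $V_n(x)/(\widehat\sigma_n\delta_n)$ satisfies an MDP with speed $b_n^2$ and rate function $z^2/2$.
\item[(b)] Suppose that $K$ is Lipschitz and that $b_n^2/n\to\infty$. Let $D$ be a compact set of continuity points of $\mu$ with $\max_D\mu>0$. Then, for all $z>0$,
\[
\lim_n\frac1{b_n^2}\log\PP\Big(\sup_{y\in D}|V_n(y)|>z\delta_n\Big)=-\frac{z^2}{2\|K\|_2^2\max_D\mu}.
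\]
\end{itemize}
\end{cor}

We turn to the moderate sequences left out by Assumption \ref{h:speed}. The effect of the genealogy is described by the following function, which involves neither $K$ nor $h_n$.

\begin{lem}\label{l:p}
Under Assumption \ref{h:sharp}, the limit
\[
p(t)=\lim_{j\to\infty}\frac1{|\A_j|}\log\E\Big[\exp\big(2t\,M_{\A_{j-1}}(\tilde q)\big)\Big]
\]
exists for all $t\in\R$ and does not depend on $\nu$. The function $p$ is finite, convex and nonnegative. There are $c,C>0$ such that $c|t|^\beta\le p(t)\le C|t|^\beta$ in a neighbourhood of $0$.
\end{lem}

For $\delta\in\R$ we define
\[
I_n(\delta)=|\A_n|\,\sup_{t\in\R}\Big\{t\delta-\frac{\sigma_x^2t^2}{2h_n^d}-p(t)\Big\}.
\]
A star denotes the Legendre transform, and $\asymp$ means that the ratio of the two sides stays between two positive constants for large $n$.

\begin{thm}\label{t:all}
Suppose that Assumption \ref{h:sharp} holds. For every moderate sequence with $\delta_n/\alpha^n\to\infty$,
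\[
\log\PP\big(\pm V_n(x)>\delta_n\big)\sim-I_n(\pm\delta_n)
\qquad\text{and}\qquad
I_n(\pm\delta_n)\asymp2^n\min\big(h_n^d\delta_n^2,\ \delta_n^\kappa\big).
\]
Moreover, $I_n(\pm\delta_n)\sim b_n^2/(2\sigma_x^2)$ if $h_n^d\delta_n^{2-\kappa}\to0$, and $I_n(\pm\delta_n)\sim|\A_n|\,p^*(\pm\delta_n)$ if $h_n^d\delta_n^{2-\kappa}\to\infty$.
\end{thm}

Since $2^n\delta_n^\kappa=(\delta_n/\alpha^n)^\kappa$, the theorem covers all sequences $\delta_n\to0$ for which $2^n\min(h_n^d\delta_n^2,\delta_n^\kappa)\to\infty$.

\begin{cor}\label{c:iff}
Suppose that Assumption \ref{h:sharp} holds.
\begin{itemize}
\item[(a)] For a moderate sequence, $V_n(x)/\delta_n$ satisfies the MDP of Theorem \ref{t:mdp} if and only if $h_n^d\delta_n^{2-\kappa}\to0$.
\item[(b)] If $(2\alpha^2)^nh_n^d\to\infty$, then $\sqrt{|\A_n|h_n^d}\,V_n(x)$ is not tight.
\end{itemize}
\end{cor}

\begin{rem}
In case (b) the central limit theorem fails, and yet the Gaussian MDP holds whenever $h_n^{d/(\kappa-2)}\ll\delta_n\ll1$. We make no claim of necessity when $2\alpha^2=1$. In that case Assumption \ref{h:speed} is automatic as soon as $nh_n^d\to0$.
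\end{rem}

\begin{rem}
The threshold $2\alpha^2=1$ is that of Kesten and Stigum \cite{KS}. A singularity of order $|t|^\beta$ was found by M\"uller-Hartmann and Zittartz \cite{MHZ} in the free energy of the Ising model on a Cayley tree, by iterating a map analogous to our $\Phi$ below. Conjugate exponents of the same kind govern the tails of martingale limits of branching processes, where periodic corrections appear; see Biggins and Bingham \cite{BB}. We do not claim that $p(t)/|t|^\beta$ converges, and this is why Theorem \ref{t:all} is stated as an equivalence.
\end{rem}

\subsection{Additive functionals of BMCs}
For $\eps\in(0,1]$ and $B\ge1$, let $\ck(\eps,B)$ be the set of functions $k$ on $S$ such that
\[
\|k\|\le B,\qquad\|\cq k\|\le B\eps,\qquad\|\cq(k^2)\|\le B\eps,\qquad\mm{|k|}\le B\eps .
\]
For bounded $f$ we put
\[
\Psi(f)=\mm{e^f-1-f}+\tfrac12\mm{\cp\big((e^f-1)\otimes(e^f-1)\big)}.
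\]
Theorems \ref{t:mdp} and \ref{t:ldp} both come from the following two-sided, non-asymptotic estimate.

\begin{thm}\label{t:lap}
Suppose that Assumption \ref{h:erg} holds and let $B\ge1$. There is a constant $C=C(B,M,\alpha)$ with the following property. Let $n\ge0$, $\eps\in(0,1]$, $k_0,\dots,k_n\in\ck(\eps,B)$ and $F_n=\sum_{\ell=0}^nM_{\G_{n-\ell}}(\tilde k_\ell)$. If $|\lambda|\le B$ and $0<|\lambda|\eps\le1/2$, then
\[
\Big|\log\E\big[e^{\lambda F_n}\big]-\sum_{\ell=0}^n2^{n-\ell}\Psi(\lambda k_\ell)\Big|\le C\big(1+2^n\omega(|\lambda|\eps)\big).
\]
\end{thm}

\begin{thm}\label{t:add}
Suppose that Assumption \ref{h:erg} holds, that $\eps_n=h_n^d\to0$, and that $(\delta_n)$ is moderate and satisfies Assumption \ref{h:speed}. Let $k_{\ell,n}\in\ck(\eps_n,B)$, $0\le\ell\le n$, with $B$ fixed, be such that
\[
\sigma^2=\lim_n\ \eps_n^{-1}\sum_{\ell=0}^n2^{-\ell}\mm{k_{\ell,n}^2+\cp(k_{\ell,n}\otimes k_{\ell,n})}
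\]
exists. Put $Z_n=(2^n\eps_n\delta_n)^{-1}\sum_{\ell=0}^nM_{\G_{n-\ell}}(\tilde k_{\ell,n})$ and $s_n=2^n\eps_n\delta_n^2$. Then
\begin{equation}\label{e:GE}
\lim_ns_n^{-1}\log\E\big[e^{\theta s_nZ_n}\big]=\sigma^2\theta^2/2\qquad\text{for all }\theta\in\R .
\end{equation}
If $\sigma^2>0$, then $Z_n$ satisfies an LDP with speed $s_n$ and rate function $z^2/(2\sigma^2)$.
\end{thm}

\begin{rem}\label{r:compare}
If $(f_{\ell,n})$ satisfies \cite[Assumption 3.8]{B}, then $k_{\ell,n}=\eps_n^{1/2}f_{\ell,n}$ satisfies the hypotheses above, with the same $\sigma^2$. Thus Theorem \ref{t:add} contains \cite[Theorem 3.10]{B}. The main theorem of \cite{B} is proved by applying that result to the rescaled kernel, which must therefore satisfy \cite[Assumption 3.8]{B}. Our proof of Theorem \ref{t:mdp} uses Assumption \ref{h:den} only to check the hypotheses of Theorem \ref{t:add}. So its conclusion holds in every situation covered by the proof in \cite{B}.
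\end{rem}

\section{Proof of Theorems \ref{t:mdp} and \ref{t:ldp} and Corollary \ref{c:stat}}\label{sec:p1}

From now on, $c$ and $C$ are positive constants which do not depend on $n$ and whose values may change. Put $k_n^x=K((x-\cdot)/h_n)$. Assumptions \ref{h:den} and \ref{h:K} give, uniformly in $x$,
\begin{equation}\label{e:kn}
\|k_n^x\|\le C,\qquad\big\|\cq|k_n^x|\big\|\le C\eps_n,\qquad\big\|\cp(|k_n^x|\otimes|k_n^x|)\big\|\le C\eps_n^2 .
\end{equation}
As $\mu\cq=\mu$, it follows that $k_n^x\in\ck(\eps_n,B)$ for a fixed $B$. We also have
\begin{equation}\label{e:VF}
|\A_n|\,\eps_nV_n(x)=\sum_{\ell=0}^n\chi_\ell\,M_{\G_{n-\ell}}(\tilde k_n^x).
\end{equation}

\subsection{Proof of Theorem \ref{t:mdp}}
Apply Theorem \ref{t:add} to $k_{\ell,n}=\chi_\ell k_n^x$. By \eqref{e:kn} and Lemma \ref{l:boch}, $\sigma^2=\chi\sigma_x^2$. By \eqref{e:VF}, $s_nZ_n=b_n^2V_n(x)/\delta_n$. Since $b_n^2\sim\chi s_n$, \eqref{e:GE} reads
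\begin{equation}\label{e:GEV}
\lim_nb_n^{-2}\log\E\big[\exp\big(\theta b_n^2V_n(x)/\delta_n\big)\big]=\sigma_x^2\theta^2/2 .
\end{equation}
This limit is unchanged if a deterministic $o(\delta_n)$ is added to $V_n(x)$. Both assertions now follow from Proposition \ref{p:GE}. \qed

\subsection{Proof of Theorem \ref{t:ldp}}
Fix $\lambda\ne0$ and take $B\ge|\lambda|$. For large $n$, Theorem \ref{t:lap} and \eqref{e:VF} give
\[
\frac{\log\E[\exp(\lambda|\A_n|\eps_n\widehat\mu_{\A_n}(x))]}{|\A_n|\eps_n}
=\lambda\mu_n(x)+\frac{\Psi(\lambda k_n^x)}{\eps_n}+O\Big(\frac1{2^n\eps_n}+\frac{\omega(|\lambda|\eps_n)}{\eps_n}\Big).
\]
The error tends to $0$, because $\omega(\tau)=o(\tau)$ for every $\alpha<1$. By \eqref{e:kn}, the second term in $\Psi(\lambda k_n^x)$ is $O(\eps_n^2)$. By Lemma \ref{l:boch}, the right side therefore tends to $\mu(x)\int(e^{\lambda K}-1)$. This function of $\lambda$ is finite and smooth, so Proposition \ref{p:GE} applies. \qed

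\subsection{Proof of Corollary \ref{c:stat}}
(a) The limit just obtained has derivative $\mu(x)$ at $\lambda=0$, so the good rate function $\Gamma_x$ vanishes only at $\mu(x)$. Since $b_n^2=o(2^n\eps_n)$, Theorem \ref{t:ldp} yields $b_n^{-2}\log\PP(|\widehat\sigma_n^{-1}-\sigma_x^{-1}|>\eta)\to-\infty$ for all $\eta>0$. With Theorem \ref{t:mdp} we get, for $z>0$,
\[
\limsup_nb_n^{-2}\log\PP\big(|\widehat\sigma_n^{-1}-\sigma_x^{-1}|\,|V_n(x)|>z\delta_n\big)\le-\frac{z^2}{2\eta^2\sigma_x^2}.
\]
Letting $\eta\to0$ shows that $V_n(x)/(\widehat\sigma_n\delta_n)$ and $V_n(x)/(\sigma_x\delta_n)$ are exponentially equivalent. They therefore satisfy the same MDP \cite[Theorem 4.2.13]{DZ}.

(b) The lower bound is Theorem \ref{t:mdp} at a point where $\mu$ is maximal on $D$. By Lemma \ref{l:boch}, \eqref{e:GEV} remains true with $V_n(x_n)$ in place of $V_n(x)$ when $x_n\to x\in D$, even if $\mu(x)=0$. Chernoff's inequality and the compactness of $D$ then give
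\[
\limsup_nb_n^{-2}\log\sup_{y\in D}\PP\big(|V_n(y)|>z\delta_n\big)\le-\frac{z^2}{2\|K\|_2^2\max_D\mu}\qquad(z>0).
\]
For large $n$ we have $\delta_n\ge2^{-n}$, and $V_n$ is Lipschitz with constant $Ch_n^{-d-1}\le C4^n$. So, up to a deterministic $o(\delta_n)$, $\sup_D|V_n|$ is the maximum over a net of $D$ with mesh $2^{-4n}$ and $e^{O(n)}=e^{o(b_n^2)}$ points. A union bound ends the proof. \qed

\section{Proof of Theorems \ref{t:lap} and \ref{t:add}}\label{sec:p2}

Integrating a Laplace transform one generation at a time is the usual way to get upper bounds for BMCs \cite{BDG,BHO,B}. Those works propagate the test function by the linear operator $2\cq$. Here we keep the exact nonlinear recursion. We linearise it only as long as its solution has bounded oscillation, and a crude bound is enough for the remaining generations.

If $\alpha\le1/2$ we replace $\alpha$ by $3/5$, which preserves Assumption \ref{h:erg} and the function $\omega$. So we may assume that
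\[
a:=2\alpha\in(1,2).
\]
For bounded $g$ define
\[
\Phi(g)=\log\cp\big(e^{g\oplus g}\big),\qquad R(g)=\Phi(g)-2\cq g .
\]
The map $\Phi$ is nondecreasing and $\Phi(g+z)=\Phi(g)+2z$ for $z\in\R$. Hence
\begin{equation}\label{e:lip}
\|\Phi(f)-\Phi(g)\|\le2\|f-g\|,\qquad R(g+z)=R(g).
\end{equation}
We write $\Var_y$ for the variance under $\cp(y,\cdot)$.

\begin{lem}\label{l:R}
For each $B$ there are $c,C>0$ such that, if $\|f\|\le B$ and $\|g\|\le B$, then for all $y$
\begin{gather}
c\Var_y(g\oplus g)\le R(g)(y)\le C\,\cq(g^2)(y),\label{e:R1}\\
|R(f+g)-R(f)-R(g)|(y)\le C\,\|g\|\,\cq|f|(y).\label{e:R2}
\end{gather}
\end{lem}

\begin{proof}
For $s,t\in[0,1]$, let $\pi_{s,t}$ be the probability proportional to $e^{s(f\oplus f)+t(g\oplus g)}\cp(y,\cdot)$. Its density with respect to $\cp(y,\cdot)$ lies in $[e^{-8B},e^{8B}]$. As $\Var(Y)=\inf_z\E[(Y-z)^2]$, variances under the two measures agree up to a factor $e^{8B}$. Taylor's formula gives
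\[
R(g)(y)=\int_0^1(1-t)\Var_{\pi_{0,t}}(g\oplus g)\,dt,
\]
and $\Var_y(g\oplus g)\le4\cq(g^2)(y)$. This proves \eqref{e:R1}. Next, $(R(f+g)-R(f)-R(g))(y)$ is the integral over $[0,1]^2$ of the covariance of $f\oplus f$ and $g\oplus g$ under $\pi_{s,t}$. In absolute value, this covariance is at most $4\|g\|\int|f\oplus f|\,d\pi_{s,t}\le8e^{8B}\|g\|\,\cq|f|(y)$.
\end{proof}

\begin{lem}\label{l:rec}
Let $\tau>0$, $B\ge1$, and let $(u_j)_{j\ge0}$ be bounded functions with $u_0=0$ such that, for all $j$,
\begin{align}
\|u_{j+1}-2z\|&\le2\|u_j-z\|+B\tau&&\text{for all }z\in\R,\label{e:H1}\\
\|u_{j+1}-2\cq u_j\|&\le B\big(\tau+\|\tilde u_j\|^2\big)&&\text{whenever }\|\tilde u_j\|\le1 .\label{e:H2}
\end{align}
Then, with $C=C(B,M,\alpha)$,
\begin{align}
\|u_{j+m}-2^m\mm{u_j}\|&\le2^m\big(\|\tilde u_j\|+B\tau\big)&&\text{for all }j,m\ge0,\label{e:double}\\
\|\tilde u_j\|&\le C\tau a^j&&\text{whenever }\tau a^j\le B.\label{e:lin}
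\end{align}
\end{lem}

\begin{proof}
Iterating \eqref{e:H1} gives \eqref{e:double}. Put $e_i=u_{i+1}-2\cq u_i$. By invariance of $\mu$, we have $\tilde u_j=\sum_{i<j}(2\cq)^{j-1-i}\tilde e_i$. Let $A=2\max(1,MB/(a-1))$ and $\eta=A^{-2}$. We show by induction that $\|\tilde u_j\|\le A\tau a^j$ whenever $\tau a^j\le\eta$. If this holds for all $i<j$, then $\|\tilde u_i\|\le A\eta\le1$ for these $i$. Assumption \ref{h:erg} and \eqref{e:H2} then give
\[
\|\tilde u_j\|\le MB\sum_{i<j}a^{j-1-i}\big(\tau+A^2\tau^2a^{2i}\big)\le\frac A2\,\tau a^j\big(1+A^2\tau a^j\big)\le A\tau a^j .
\]
Now suppose that $\eta<\tau a^j\le B$. Let $j_0$ be the largest integer with $\tau a^{j_0}\le\eta$, or $j_0=0$ if $\tau>\eta$. Then $a^{j-j_0}\le aB/\eta$, so $j-j_0\le C$. By \eqref{e:double}, $\|\tilde u_j\|\le2^{j-j_0+1}(A\tau a^{j_0}+B\tau)\le C\tau a^j$.
\end{proof}

\begin{lem}\label{l:psi}
Let $k\in\ck(\eps,B)$, $|\lambda|\le B$ and $\tau=|\lambda|\eps$. With constants depending only on $B$,
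\begin{gather}
\|\Phi(\lambda\tilde k)\|\le C\tau,\qquad \tfrac12\mm{R(\lambda\tilde k)}=\Psi(\lambda k)+O(\tau^2),\label{e:psi1}\\
\Psi(\lambda k)=\tfrac12\lambda^2\mm{k^2+\cp(k\otimes k)}+O(|\lambda|^3\eps).\label{e:psi2}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{e:R1}, $\|\Phi(\lambda k)\|\le2|\lambda|\|\cq k\|+C\lambda^2\|\cq(k^2)\|\le C\tau$. As $|\mm k|\le B\eps$, the same bound holds for $\Phi(\lambda\tilde k)$. With $g=e^{\lambda k}-1$ we have
\[
2\cq g+\cp(g\otimes g)=e^{\Phi(\lambda k)}-1=\Phi(\lambda k)+O(\tau^2).
\]
Subtract $2\lambda\cq k$, integrate against $\mu$ and use $R(\lambda k)=R(\lambda\tilde k)$. This gives \eqref{e:psi1}. Finally, $|e^{\lambda k}-1-\lambda k-\lambda^2k^2/2|\le C|\lambda|^3k^2$ and $|g\otimes g-\lambda^2k\otimes k|\le C|\lambda|^3\,|k|\otimes|k|$. Since $\cp(|k|\otimes|k|)\le\cq(k^2)$, \eqref{e:psi2} follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:lap}}
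Put $\tau=|\lambda|\eps$, set $k_\ell=0$ for $\ell>n$, and define
\begin{equation}\label{e:u}
u_0=0,\qquad u_{j+1}=\Phi(\lambda\tilde k_j+u_j)=2\cq u_j+2\lambda\cq\tilde k_j+R(\lambda\tilde k_j+\tilde u_j).
\end{equation}
By the branching property and induction on $j$,
\begin{equation}\label{e:uint}
u_j(y)=\log\E_y\Big[\exp\Big(\lambda\sum_{\ell<j}M_{\G_{j-\ell}}(\tilde k_\ell)\Big)\Big].
\end{equation}
In particular $\log\E_y[e^{\lambda F_n}]=u_n(y)+\lambda\tilde k_n(y)$.

The sequence $(u_j)$ satisfies the hypotheses of Lemma \ref{l:rec}, with a larger constant in place of $B$. Indeed, by \eqref{e:lip} and \eqref{e:psi1},
\[
\|u_{j+1}-2z\|\le\|\Phi(\lambda\tilde k_j+u_j)-\Phi(\lambda\tilde k_j+z)\|+\|\Phi(\lambda\tilde k_j)\|\le2\|u_j-z\|+C\tau .
\]
Condition \eqref{e:H2} follows from \eqref{e:u} and \eqref{e:R1}, since $\|\cq\tilde k_j\|+\|\cq(\tilde k_j^2)\|\le C\eps$.

Let $J_*$ be the largest integer with $\tau a^{J_*}\le1$, and let $J=\min(n,J_*)$. We have
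\begin{equation}\label{e:J}
a^{-2}2^{-J_*}\le\tau^2\sum_{j=0}^{J_*}(a^2/2)^j\le C\omega(\tau).
\end{equation}
The first inequality comes from the last term of the sum. For the second, note that $a^2/2=2\alpha^2$. The sum is bounded if $2\alpha^2<1$, and equals $J_*+1\le C\log(1/\tau)$ if $2\alpha^2=1$. If $2\alpha^2>1$, the middle term is at most $C2^{-J_*}=Ca^{-\beta J_*}\le C\tau^\beta$.

\subsubsection*{The first $J$ steps}
By \eqref{e:u}, $\mm{u_{j+1}}=2\mm{u_j}+\mm{R(\lambda\tilde k_j+\tilde u_j)}$. For $j\le J$, Lemma \ref{l:R} and \eqref{e:lin} give
\[
\big|\mm{R(\lambda\tilde k_j+\tilde u_j)-R(\lambda\tilde k_j)}\big|\le C\|\tilde u_j\|^2+C\|\tilde u_j\|\,|\lambda|\mm{|\tilde k_j|}\le C\tau^2a^{2j}.
\]
Multiply by $2^{-j-1}$ and sum over $j<J$. With \eqref{e:psi1} and \eqref{e:J}, we obtain
\begin{equation}\label{e:first}
\Big|2^{-J}\mm{u_J}-\sum_{j<J}2^{-j}\Psi(\lambda k_j)\Big|\le C\omega(\tau).
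\end{equation}

\subsubsection*{The remaining steps}
By \eqref{e:double} and \eqref{e:lin}, $\|u_n-2^{n-J}\mm{u_J}\|\le C2^{n-J}$. Also $\sum_{j=J}^n2^{n-j}|\Psi(\lambda k_j)|\le C2^{n-J}$ and $\|\lambda\tilde k_n\|\le C$. By \eqref{e:J}, $2^{n-J}\le1+C2^n\omega(\tau)$. Together with \eqref{e:first}, this proves the estimate for $\log\E_y[e^{\lambda F_n}]$, uniformly in $y$. It then holds for every initial law. \qed

\subsection{Proof of Theorem \ref{t:add}}
Let $\theta\ne0$. For large $n$ we may apply Theorem \ref{t:lap} and \eqref{e:psi2} with $\lambda=\theta\delta_n$. We get
\begin{multline*}
s_n^{-1}\log\E\big[e^{\theta s_nZ_n}\big]=\frac{\theta^2}{2\eps_n}\sum_{\ell=0}^n2^{-\ell}\mm{k_{\ell,n}^2+\cp(k_{\ell,n}\otimes k_{\ell,n})}\\
+O\Big(\delta_n+\frac1{s_n}+\frac{\omega(|\theta|\eps_n\delta_n)}{\eps_n\delta_n^2}\Big).
\end{multline*}
Since $\omega(|\theta|\tau)=O(\omega(\tau))$ as $\tau\to0$, the error tends to $0$ by \eqref{e:mod} and Assumption \ref{h:speed}. This is \eqref{e:GE}, and Proposition \ref{p:GE} gives the LDP. \qed

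\section{Proof of Lemma \ref{l:p}, Theorem \ref{t:all} and Corollary \ref{c:iff}}\label{sec:p3}

In this section Assumption \ref{h:sharp} holds, so that $a^2>2$, $a^\beta=2$ and $\alpha^\kappa=1/2$. Increasing $r$ if necessary, we assume that $\rho:=1-1/r\in(1/2,1)$. Condition (i) is used only through the next lemma.

\begin{lem}\label{l:harnack}
For bounded $g$, we have $\osc\Phi(g)\le\log(1/c_0)+2\rho\osc g$. If $\|g\|\le1$ and $\mm g=0$, then $\Var_y(g\oplus g)^{1/2}\ge4c_0(\|\cq g\|/4)^r$ for all $y$.
\end{lem}

\begin{proof}
For $F:S^2\to[0,1]$, condition (i) and Jensen's inequality give, for all $y,y'$,
\begin{equation}\label{e:har}
\cp F(y)=\int_0^1\cp(y,\{F>s\})\,ds\ge c_0\big(\cp F(y')\big)^r .
\end{equation}
For the first claim we may assume that $\sup g=0$. Taking $F=e^{g\oplus g}$ gives
\[
\Phi(g)(y')-\Phi(g)(y)\le r^{-1}\log(1/c_0)-\rho\,\Phi(g)(y),
\]
and $-\Phi(g)\le2\osc g$. For the second claim, fix $y$ and take $F=|g\oplus g-2\cq g(y)|/4$. Then $\Var_y(g\oplus g)^{1/2}\ge4\cp F(y)$, while
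\[
\sup_{y'}\cp F(y')\ge\tfrac12\sup_{y'}|\cq g(y')-\cq g(y)|\ge\tfrac14\osc\cq g\ge\tfrac14\|\cq g\|.
\]
We conclude with \eqref{e:har}.
\end{proof}

\subsection{Proof of Lemma \ref{l:p}}
For $t\in\R$ define $w_j=w_j^t$ by
\begin{equation}\label{e:w}
w_0=0,\qquad w_{j+1}=\Phi(w_j)+2t\chi_j\tilde q=2\cq w_j+R(w_j)+2t\chi_j\tilde q .
\end{equation}
By the branching property, $w_j(y)=\log\E_y[\exp(2tM_{\A_{j-1}}(\tilde q))]$ for $j\ge1$.

\subsubsection*{Existence of the limit}
We have $\mm{w_{j+1}}=2\mm{w_j}+\mm{R(w_j)}$ and $R\ge0$, so $2^{-j}\mm{w_j}$ is nondecreasing. On the other hand $2^{-j}(\sup w_j+2|t|\|\tilde q\|)$ is nonincreasing. Denote the limit of the first sequence by $\chi p(t)$. Then $p$ is finite, nonnegative and convex, and
\begin{equation}\label{e:sand}
\mm{w_j}\le2^j\chi p(t)\le\sup w_j+2|t|\|\tilde q\|.
\end{equation}
Iterating Lemma \ref{l:harnack} gives $\osc w_{j+m}\le C(2\rho)^m(\osc w_j+1+|t|)$. Combined with \eqref{e:sand} at the index $j+m$, this yields
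\begin{equation}\label{e:wp}
\big\|2^{-m}w_{j+m}^t-2^j\chi p(t)\big\|\le C\rho^m\big(\osc w_j^t+1+|t|\big),
\end{equation}
where $C$ does not depend on $j$, $m$ or $t$. The case $j=0$ shows that $w_m/|\A_m|\to p(t)$ uniformly on $S$. So $p$ is the limit in the statement, for every $\nu$.

\subsubsection*{Linearisation}
Let $L_0=0$ and $L_{j+1}=2\cq L_j+2\chi_j\tilde q$. For $j\ge1$, $L_j=2^j\cq^{j-1}\tilde q$ if $\A_n=\G_n$, and $L_j=\sum_{i=1}^j2^i\cq^{i-1}\tilde q$ if $\A_n=\T_n$. In both cases $\mm{L_j}=0$ and $\|L_j\|\le Ca^j$. By \eqref{e:lip} and \eqref{e:R1}, Lemma \ref{l:rec} applies to $(w_j)$ with $\tau=|t|$. Since $w_j-tL_j=\sum_{i<j}(2\cq)^{j-1-i}R(\tilde w_i)$ and $a^2>2$, we get, for every $B$ and whenever $|t|a^j\le B$,
\begin{equation}\label{e:wlin}
\|w_j-tL_j\|\le C_B\sum_{i<j}2^{j-i}t^2a^{2i}\le C_B(|t|a^j)^2,\qquad\|w_j\|\le C_B|t|a^j .
\end{equation}

\subsubsection*{Upper bound}
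For $0<|t|\le1$, take the largest $j$ with $|t|a^j\le1$. Then \eqref{e:sand} and \eqref{e:wlin} give $p(t)\le C2^{-j}\le C|t|^\beta$.

\subsubsection*{Lower bound}
By Assumption \ref{h:erg}, $\alpha^{-i-j}\|\cq^{i+j}\tilde q\|\le M\alpha^{-j}\|\cq^j\tilde q\|$. Letting $i\to\infty$ and using (iii), we find $\|\cq^j\tilde q\|\ge c\alpha^j$ for all $j$. Now $2^{j+1}\cq^{j+1}\tilde q$ equals $\cq L_{j+1}$ if $\A_n=\G_n$, and $\cq L_{j+1}-\cq L_j$ if $\A_n=\T_n$. Hence, of any two consecutive indices, at least one satisfies $\|\cq L_j\|\ge ca^j$. Call such an index good.

For a good $j$, Lemma \ref{l:harnack} applied to $L_j/(Ca^j)$ gives $\Var_y(L_j\oplus L_j)^{1/2}\ge c_1a^j$ for all $y$, where $c_1>0$ does not depend on $j$. By \eqref{e:wlin}, there is $\eta\in(0,1)$ such that
\[
\Var_y(w_j\oplus w_j)^{1/2}\ge\tfrac12c_1|t|a^j\qquad\text{if $j$ is good and }|t|a^j\le\eta .
\]
For small $t\neq0$, choose a good $j$ with $\eta a^{-2}\le|t|a^j\le\eta$. By \eqref{e:R1}, $\mm{w_{j+1}}\ge\mm{R(w_j)}\ge c$. Then \eqref{e:sand} gives $p(t)\ge c2^{-j}\ge c|t|^\beta$. \qed

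\subsection{Comparison of the two recursions}
Given integers $j_n\to\infty$, we set
\begin{equation}\label{e:scales}
t_n=a^{-j_n},\qquad\lambda_n=t_n/\eps_n,\qquad\zeta_n=2^{j_n}t_n^2/\eps_n=\alpha^{(\kappa-2)j_n}/\eps_n .
\end{equation}
Note that $\lambda_n=\zeta_n\alpha^{j_n}$. Let $(u_j^{n,\theta})_{j\ge0}$ be the sequence \eqref{e:u} with $k_\ell=\chi_\ell k_n^x$ for all $\ell\ge0$ and $\lambda=\theta\lambda_n$. The next lemma says that the contributions of the sampling noise and of the genealogy add up.

\begin{lem}\label{l:comp}
Suppose that $\zeta_n\to\zeta\in[0,\infty)$. For every $T>0$ and every integer $m\ge0$,
\[
\lim_n\ \sup_{|\theta|\le T}\Big\|u_{j_n+m}^{n,\theta}-w_{j_n+m}^{\theta t_n}-2^m\chi\zeta\,\frac{\sigma_x^2\theta^2}2\Big\|=0 .
\]
\end{lem}

\begin{proof}
We drop the superscripts. Constants may depend on $T$ and $m$, and all estimates are uniform in $|\theta|\le T$ and $j\le j_n+m$. We have $\lambda_n\to0$, and Lemma \ref{l:rec} gives
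\begin{equation}\label{e:apriori}
\|\tilde u_j\|+\|\tilde w_j\|\le Ct_na^j\le C .
\end{equation}
Since $\eps_n^{-1}\cq k_n^x(y)=\int K(z)\cq(y,x-h_nz)\,dz$, condition (ii) and dominated convergence give $\|\eps_n^{-1}\cq k_n^x-q\|\to0$. Put $f=\theta\lambda_n\tilde k_n^x$. Using also \eqref{e:kn} and \eqref{e:R1}, we get
\begin{equation}\label{e:f}
\|\cq f-\theta t_n\tilde q\|=o(t_n),\qquad\big\|\cq|f|\big\|\le Ct_n,\qquad\|R(f)\|\le C\lambda_nt_n=o(t_n).
\end{equation}
Define numbers $g_j$ by $g_0=0$ and $g_{j+1}=2g_j+\chi_j\mm{R(f)}$, and let $\Delta_j=u_j-w_j-g_j$. From \eqref{e:u} and \eqref{e:w}, $\Delta_{j+1}=2\cq\Delta_j+e_j+e_j'$, where
\begin{align*}
e_j&=\chi_j\big(2\cq f-2\theta t_n\tilde q+R(f)-\mm{R(f)}\big),\\
e_j'&=\big[R(\chi_jf+\tilde u_j)-R(\chi_jf)-R(\tilde u_j)\big]+\big[R(\tilde w_j+\tilde\Delta_j)-R(\tilde w_j)\big].
\end{align*}
We have $\mm{e_j}=0$, and $\|e_j\|=o(t_n)$ by \eqref{e:f}. Moreover $\|\tilde\Delta_j\|\le\min(2\|\Delta_j\|,Ct_na^j)$. So Lemma \ref{l:R}, \eqref{e:apriori} and \eqref{e:f} give $\|e_j'\|\le Ct_na^j(t_n+\|\Delta_j\|)$. We apply Assumption \ref{h:erg} to the $e_i$, and the contraction property of $\cq$ to the $e_i'$:
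\[
\|\Delta_j\|\le o(t_n)\,a^j+C\sum_{i<j}2^{j-i}t_na^i\big(t_n+\|\Delta_i\|\big).
\]
Let $v_j=\|\Delta_j\|/(t_na^j)$ and $\vartheta=2/a^2<1$. Since $a<2$ and $j\le j_n+m$,
\[
v_j\le o(1)+Ct_n(2/a)^j+C\sum_{i<j}(2/a)^{j-i}t_na^iv_i\le o(1)+C\vartheta^{j_n}+C\sum_{i<j}\vartheta^{j_n-i}v_i .
\]
The sum $\sum_{i<j_n+m}\vartheta^{j_n-i}$ is bounded in $n$. By the discrete Gronwall lemma $v_{j_n+m}\to0$, that is, $\|\Delta_{j_n+m}\|\to0$.

It remains to identify $g_{j_n+m}$. By Lemma \ref{l:psi}, \eqref{e:kn} and Lemma \ref{l:boch}, we have $\frac12\mm{R(f)}=\lambda_n^2\eps_n(\sigma_x^2\theta^2/2+o(1))$. As $2^{j_n}\lambda_n^2\eps_n=\zeta_n$,
\[
g_{j_n+m}=2^{j_n+m}\,\tfrac12\mm{R(f)}\sum_{i<j_n+m}2^{-i}\chi_i\longrightarrow2^m\chi\zeta\sigma_x^2\theta^2/2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:all}}
We treat the upper tail. The lower tail is obtained by replacing $\theta$ with $-\theta$. Define $j_n$ by $\alpha^{j_n+1}<\delta_n\le\alpha^{j_n}$, use the notation \eqref{e:scales}, and put $s_n=2^{n-j_n}$. Then $j_n\to\infty$, $n-j_n\to\infty$, and
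\[
s_n\asymp2^n\delta_n^\kappa,\qquad\zeta_n\asymp\delta_n^{\kappa-2}/\eps_n .
\]
It is enough to show that every subsequence has a further subsequence along which the assertions hold. So we assume that $\zeta_n\to\zeta\in[0,\infty]$.

\subsubsection*{The case $\zeta=\infty$}
Assumption \ref{h:speed} holds, and Theorem \ref{t:mdp} gives $\log\PP(V_n(x)>\delta_n)\sim-b_n^2/(2\sigma_x^2)$. The substitution $t=\theta\eps_n\delta_n$ gives
\begin{equation}\label{e:Ib}
\frac{I_n(\delta_n)}{b_n^2}=\sup_{0\le\theta\le2/\sigma_x^2}\Big\{\theta-\frac{\sigma_x^2\theta^2}2-\frac{p(\theta\eps_n\delta_n)}{\eps_n\delta_n^2}\Big\},
\end{equation}
since the expression in braces is negative for the other values of $\theta$. By Lemma \ref{l:p} and \eqref{e:ratio}, this tends to $1/(2\sigma_x^2)$. All the assertions follow in this case.

\subsubsection*{The case $\zeta<\infty$: asymptotics of $I_n$}
Put
\[
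\Lambda_n(\theta)=\zeta_n\sigma_x^2\theta^2/2+2^{j_n}p(\theta t_n),\qquad
z_n=|\A_n|t_n\delta_n/s_n=2^{-n}|\A_n|\,\delta_n\alpha^{-j_n}.
\]
Since $2^{j_n}t_n^\beta=1$, Lemma \ref{l:p} shows that the convex functions $\Lambda_n$ are bounded on compact sets, uniformly in $n$. Along a further subsequence, $z_n\to z\in(0,\infty)$ and $\chi\Lambda_n\to\Lambda$ locally uniformly, where $\Lambda$ is convex and
\[
c|\theta|^\beta\le\Lambda(\theta)\le C(\theta^2+|\theta|^\beta)\qquad(\theta\in\R).
\]
As $\beta>1$, the function $\Lambda^*$ is finite, hence continuous, and $\Lambda^*(z)>0$. The substitution $t=\theta t_n$ gives
\begin{equation}\label{e:Is}
I_n(\delta_n)/s_n=\sup_\theta\big\{\theta z_n-2^{-n}|\A_n|\Lambda_n(\theta)\big\}\longrightarrow\Lambda^*(z).
\end{equation}
Indeed, these concave functions vanish at $0$ and are eventually negative at $\pm T$ for some fixed $T$, so the supremum may be restricted to $[-T,T]$. Thus $I_n(\delta_n)\asymp2^n\delta_n^\kappa$, which is the announced order because $\zeta<\infty$. If $\zeta=0$, deleting the quadratic term of $\Lambda_n$ does not change $\Lambda$, so $I_n(\delta_n)\sim|\A_n|p^*(\delta_n)$.

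\subsubsection*{The case $\zeta<\infty$: asymptotics of the probability}
Let $Z_n=|\A_n|t_nV_n(x)/s_n$, so that $\{V_n(x)>\delta_n\}=\{Z_n>z_n\}$. In view of \eqref{e:Is}, we must prove that
\begin{equation}\label{e:goal}
s_n^{-1}\log\PP(Z_n>z_n)\to-\Lambda^*(z).
\end{equation}
We have not shown that $\Lambda$ is differentiable, so we cannot use Proposition \ref{p:GE}. Instead we cut the tree into conditionally independent subtrees and use Cram\'er's change of measure.

By Lemma \ref{l:comp}, \eqref{e:wp} with $j=j_n$, and \eqref{e:wlin}, for every $T$ there is $C_T$ such that, for all $m$,
\begin{equation}\label{e:block}
\limsup_n\ \sup_{|\theta|\le T+1}\big\|2^{-m}u_{j_n+m}^{n,\theta}-\Lambda(\theta)\big\|\le C_T\rho^m .
\end{equation}
Fix $z'>0$, and then $T$ such that $\theta z'-\Lambda(\theta)\le-1$ for $|\theta|\ge T$. Fix $\eta\in(0,1/2)$, and then $m$ such that $C_T\rho^m<\eta$. For large $n$, put $n'=n-j_n-m\ge0$ and
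\[
\xi_i=\lambda_n\sum_{\ell<j_n+m}\chi_\ell\,M_{i\G_{j_n+m-\ell}}(\tilde k_n^x)\quad(i\in\G_{n'}),\qquad Y_n=s_n^{-1}\sum_{i\in\G_{n'}}\xi_i .
\]
By \eqref{e:VF}, $|Z_n-Y_n|\le C\lambda_n|\T_{n'}|/s_n\le C\lambda_n\to0$.

Let $\PP'$ and $\E'$ denote conditioning on $(X_i,i\in\T_{n'})$. Under $\PP'$ the $\xi_i$ are bounded and independent, and \eqref{e:uint} gives $\log\E'[e^{\theta\xi_i}]=u_{j_n+m}^{n,\theta}(X_i)$. Put $H_n(\theta)=s_n^{-1}\log\E'[e^{\theta s_nY_n}]$. Since $|\G_{n'}|=2^{-m}s_n$, \eqref{e:block} shows that, for all $n$ beyond a deterministic rank,
\[
|H_n-\Lambda|\le\eta\quad\text{on }[-T-1,T+1].
\]
The supremum defining $\Lambda^*(z')$ is attained in $[0,T]$. So Chernoff's inequality gives
\begin{equation}\label{e:up}
\PP'(Y_n\ge z')\le\exp\big(-s_n(\Lambda^*(z')-\eta)\big).
\end{equation}

The smooth concave function $\theta z'-H_n(\theta)$ vanishes at $0$ and is negative at $\pm T$. It therefore has a maximum at some $\theta_*\in(-T,T)$, where
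\[
H_n'(\theta_*)=z',\qquad\theta_*z'-H_n(\theta_*)\le\Lambda^*(z')+\eta .
\]
Let $\PP^*$ have density $\exp(s_n(\theta_*Y_n-H_n(\theta_*)))$ with respect to $\PP'$. Under $\PP^*$, the $\xi_i$ are independent and $Y_n$ has mean $z'$. From $\xi^2\le e^\xi+e^{-\xi}$ and \eqref{e:block},
\[
\E^*[\xi_i^2]\le\frac{\E'[e^{(\theta_*+1)\xi_i}]+\E'[e^{(\theta_*-1)\xi_i}]}{\E'[e^{\theta_*\xi_i}]}\le C_{T,m},
\]
where $C_{T,m}$ is deterministic. So the variance of $Y_n$ under $\PP^*$ is at most $C_{T,m}/s_n$, and $\PP^*(|Y_n-z'|<\eta)\ge1/2$ beyond a deterministic rank. Returning to $\PP'$, we obtain
\begin{equation}\label{e:low}
\PP'(|Y_n-z'|<\eta)\ge\tfrac12\exp\big(-s_n(\Lambda^*(z')+\eta+T\eta)\big).
\end{equation}

The right sides of \eqref{e:up} and \eqref{e:low} are deterministic, so both bounds hold under $\PP$. We use \eqref{e:up} with $z'<z$, and \eqref{e:low} with $z'>z$ and $\eta<z'-z$. Since $T$ does not depend on $\eta$, letting $\eta\to0$ gives
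\begin{align*}
\limsup_ns_n^{-1}\log\PP(Z_n>z_n)&\le-\Lambda^*(z')&&(0<z'<z),\\
\liminf_ns_n^{-1}\log\PP(Z_n>z_n)&\ge-\Lambda^*(z')&&(z'>z).
\end{align*}
The continuity of $\Lambda^*$ yields \eqref{e:goal}. \qed

\subsection{Proof of Corollary \ref{c:iff}}
We use Theorem \ref{t:all} along subsequences, as its proof allows.

(a) Sufficiency is Theorem \ref{t:mdp}. Conversely, the MDP implies
\begin{equation}\label{e:gauss}
-b_n^{-2}\log\PP(V_n(x)>\delta_n)\to1/(2\sigma_x^2).
\end{equation}
Suppose that $\eps_n\delta_n^{2-\kappa}\ge c$ along a subsequence. We may assume that, along it, $\delta_n/\alpha^n$ either tends to infinity or is bounded.

In the first case, Lemma \ref{l:p}, \eqref{e:ratio} and the identity \eqref{e:Ib} give, for large $n$,
\[
I_n(\delta_n)/b_n^2\le\sup_{\theta\ge0}\big\{\theta-\sigma_x^2\theta^2/2-c\theta^\beta\big\}<1/(2\sigma_x^2).
\]
By Theorem \ref{t:all}, this contradicts \eqref{e:gauss}.

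In the second case, put $\delta_n'=\alpha^nb_n^{1/\kappa}=(2^{-n}b_n)^{1/\kappa}$. Then $\delta_n'\to0$, $\delta_n'/\alpha^n\to\infty$, and $\delta_n'\ge\delta_n$ for large $n$. Theorem \ref{t:all} applies to $(\delta_n')$ and gives
\[
-\log\PP(V_n(x)>\delta_n)\le-\log\PP(V_n(x)>\delta_n')\le C2^n(\delta_n')^\kappa=Cb_n .
\]
This again contradicts \eqref{e:gauss}.

(b) Since $\alpha^n\sqrt{|\A_n|\eps_n}\to\infty$, it is enough to show that $\pi_n=\PP(V_n(x)>\alpha^n)$ has a positive lower limit. Suppose that $\pi_n\to0$ along a subsequence. Choose $A_n\to\infty$ so slowly that $A_n\alpha^n\to0$ and $A_n^\kappa/\log(1/\pi_n)\to0$. Theorem \ref{t:all} with $\delta_n=A_n\alpha^n$ gives $\log(1/\pi_n)\le CA_n^\kappa$, a contradiction. \qed

\section{Appendix}\label{sec:app}

We use the following case of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.

\begin{prop}\label{p:GE}
Let $Z_n$ be real random variables and let $s_n\to\infty$. Suppose that $s_n^{-1}\log\E[e^{\theta s_nZ_n}]\to\Lambda(\theta)$ for all $\theta\in\R$, where $\Lambda$ is finite and differentiable on $\R$. Then $Z_n$ satisfies an LDP with speed $s_n$ and good rate function $\Lambda^*(z)=\sup_\theta\{\theta z-\Lambda(\theta)\}$.
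\end{prop}

The next statement is Bochner's lemma for a bounded density. It follows from a change of variables and dominated convergence.

\begin{lem}\label{l:boch}
Let $\mu$ be bounded and continuous at $x$, and let $G$ be integrable on $\R^d$. If $x_n\to x$ and $h_n\to0$, then
\[
h_n^{-d}\int G\Big(\frac{x_n-y}{h_n}\Big)\mu(y)\,dy\longrightarrow\mu(x)\int G(y)\,dy .
\]
\end{lem}

\end{document}
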